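# The Price of Mixed Derivatives in Differentiation Using Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear methods that recover a partial derivative of a random field on $[0,1]^d$ from $n$ function values with uncorrelated noise of variance $\sigma^2$. For univariate processes of Sobolev regularity, Ritter showed that a fixed number of distinct sites gives the optimal order at a point, and that in $L_2$-norm accuracy and stability can be had simultaneously. We show that both facts extend to pure derivatives and fail, in general, for mixed ones. Under tensor product Sobolev regularity, the optimal pointwise order for a mixed derivative needs $\log\log(1/q)$ or a power of $\log(1/q)$ distinct sites, as $q=\sigma/\sqrt n\to0$. For periodic stationary fields with an arbitrary spectrum, $O(n)$ observations attain the natural $L_2$ lower bound for $n$ observations, up to a constant, if the derivative is pure. If it is mixed, they may miss this bound by a factor of order $\sqrt n$, and this factor is sharp. Under tensor product Sobolev regularity we determine the $L_2$ order at all noise levels.

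## 1. INTRODUCTION

How well can a derivative be computed from noisy function values? Ritter [9] answered this question for random functions on $[0,1]$ of Sobolev regularity $r+1$, and his answer has two notable features. At a single point, repeated observations at $r+1$ sites give the optimal order, however small the noise is. In $L_2$-norm, the minimal error is the larger of the error for exact data and an error caused by the noise alone. Do these statements depend on the regularity assumption? Do they survive in several variables? We prove lower bounds, and complementary upper bounds, which show where they end.

Let $f$ be a measurable random field on $[0,1]^d$ with zero mean and covariance kernel $R$, and let $f^{(k)}$, $k\in\mathbb N_0^d$, be a mean square partial derivative. The noise variables $\varepsilon_i$ have mean zero and known variance $\sigma^2>0$. They are uncorrelated with each other and with $f$. A linear method has the form

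$$S_n(f,\varepsilon)=\sum_{i=1}^n (f(t_i)+\varepsilon_i)\,g_i .$$

Points may be repeated, and we call the distinct points among the $t_i$ the *sites*. The minimal errors are

$$e_t(n,N,\sigma)=\inf\big(E(f^{(k)}(t)-S_n(f,\varepsilon))^2\big)^{1/2},\qquad e(n,\sigma)=\inf\big(E\|f^{(k)}-S_n(f,\varepsilon)\|_2^2\big)^{1/2}.$$

The first infimum is over methods with $g_i\in\mathbb R$ and at most $N$ sites. The second is over all methods with $g_i\in L_2$. Put

$$q=\min(\sigma/\sqrt n,1),\qquad L=1+\log(1/q),\qquad \kappa=\max_i k_i .$$

Let $\nu$ be the number of indices with $k_i=\kappa$. A derivative with $k\ne0$ is *pure* if only one $k_i$ is positive, and *mixed* otherwise.

Suppose first that the Hilbert space with reproducing kernel $R$ is the tensor product $W$ of $d$ copies of $W_2^{r+1}([0,1])$, and that $1\le\kappa\le r$. With sufficiently many sites, the pointwise error is of order

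$$\Phi=q^{1-\theta}L^{(\nu-1)(1-\theta/2)},\qquad \theta=\kappa/(r+1/2). \tag{1}$$

By Theorem 1, the number of sites that is necessary and sufficient for this order, as $q\to0$, is of order

| derivative | number of sites |
|---|---|
| pure | $1$ |
| mixed, $\nu=1$ | $\log\log(1/q)$ |
| mixed, $\nu\ge2$ | $(\log(1/q))^{\nu-1}$ |

With a fixed number of sites, a mixed derivative loses a power of $q$.

For the $L_2$ problem we drop the regularity assumption and admit every periodic stationary kernel

$$R(x,y)=\sum_{\omega\in(2\pi\mathbb Z)^d}\lambda_\omega e^{\mathrm i\omega\cdot(x-y)},\qquad \lambda_\omega=\lambda_{-\omega}\ge0,\qquad \sum_\omega(1+|\omega^k|^2)\lambda_\omega<\infty, \tag{2}$$

where $\omega^k=\prod\omega_i^{k_i}$. Define

$$a_n^2=\min_{\#I\le n}\sum_{\omega\notin I}|\omega^k|^2\lambda_\omega,\qquad \Psi(n,\sigma)^2=a_n^2+\sum_\omega|\omega^k|^2\min(\lambda_\omega,\sigma^2/n). \tag{3}$$

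Here $a_n$ is the minimal error for $n$ exact linear functionals, and the last sum measures the effect of the noise alone. Always $e(n,\sigma)\ge\Psi(n,\sigma)/\sqrt3$. For a pure derivative, Theorem 2 gives $e(Cn,\sigma)\le C\Psi(n,\sigma)$ with $C$ depending only on $k$. Already for $d=1$ this frees the $L_2$ result of [9], in the periodic stationary case, from all assumptions on the shape of the spectrum. For every mixed derivative, the worst ratio $e(Cn,\sigma)/\Psi(n,\sigma)$ is of exact order $\sqrt n$, and at least of order $n^2/\log n$ observations may be needed to reach $\Psi(n,\sigma)$ up to a constant. Theorem 3 shows that this conflict between accuracy and stability does not arise for the space $W$.

Noisy information in general is treated by Plaskota [7]. For $k=0$ and mixed smoothness, see Woźniakowski [12] for exact data and Lin [6] for minimax rates at a fixed noise level. The power of exact function values in general kernel spaces is studied in [4]. Kudryavtsev [5] recovers derivatives of functions of mixed smoothness from exact values. Logarithmic factors like the one in (1) are known to be unavoidable in Landau–Kolmogorov inequalities for mixed derivatives [1]. Sparse differentiation formulas for isotropic smoothness are studied in [2]. We know of no earlier lower bounds of the kind given in Theorem 1(ii), (iii) and Theorem 2(iii).

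Our pointwise formulas are of Smolyak's type [11]. The upper bounds in $L_2$ use the determinantal designs of Dereziński, Liang, and Mahoney [3]; see also [8]. Their bound requires $n$ to exceed the effective dimension of the observed field, which for differentiation may be arbitrarily large. We remove this condition by sampling differences. The lower bound in Theorem 2 borrows the heavy and light branches of a tree from [10].

## 2. ERRORS OF FIXED AND OF RANDOM DESIGNS

Let $H(R)$ be the Hilbert space with reproducing kernel $R$. For a design $T=(t_1,\dots,t_n)$ define a norm and an operator by

$$\|h\|_T^2=\|h\|_R^2+\sigma^{-2}\sum_{i=1}^n|h(t_i)|^2=\langle A_Th,h\rangle_R .$$

The best linear estimator of the random variable associated with a functional $\langle\cdot,\zeta\rangle_R$ has mean squared error

$$\min_g\Big(\Big\|\zeta-\sum_i g_iR(\cdot,t_i)\Big\|_R^2+\sigma^2\sum_i g_i^2\Big)=\langle A_T^{-1}\zeta,\zeta\rangle_R=\sup_{h\ne0}\frac{|\langle h,\zeta\rangle_R|^2}{\|h\|_T^2}, \tag{4}$$

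cf. [9, (9)]. This remains true if other bounded functionals are observed in place of function values. In particular, for every nonzero $h\in H(R)$, the error of a method for $f^{(k)}(t)$ is at least

$$\frac{|h^{(k)}(t)|}{\|h\|_R+q^{-1}\max_i|h(t_i)|}. \tag{5}$$

If $H(R_1)\subset H(R_2)$, then $cR_2-R_1$ is nonnegative definite for some $c$. Hence errors for $R_1$ are at most a constant times errors for $R_2$.

For a kernel (2) we complexify $H(R)$, so that $\|h\|_R^2=\sum|\hat h(\omega)|^2/\lambda_\omega$. By Parseval's identity and (4), the minimal squared $L_2$-error for the design $T$ is

$$\sum_\omega|\omega^k|^2\sup_{h\neq0}\frac{|\hat h(\omega)|^2}{\|h\|_T^2}. \tag{6}$$

A *random stencil* with $P$ points is a functional $\Lambda h=\sum_{p=1}^Pc_ph(x+y_p)$. The real weights $c_p$ and the shifts $y_p$ are random, with $\sum c_p^2\le1$, and $x$ is independent of them and uniformly distributed. Put

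$$M(\omega)=E\Big|\sum_pc_pe^{\mathrm i\omega\cdot y_p}\Big|^2 .$$

The following is a version of the expectation formulas in [3, 8].

**PROPOSITION 1.** *Let $R$ satisfy (2), and let $u>0$ and $\eta\ge\sigma^2/u$. For any random stencil with $P$ points,*

$$n\ge3P\Big(u+\sum_\omega\min\big(1,M(\omega)\lambda_\omega/\eta\big)\Big)\quad\text{implies}\quad e(n,\sigma)^2\le3\sum_\omega|\omega^k|^2\min\big(\lambda_\omega,\eta/M(\omega)\big).$$

*Proof.* Errors increase with $\sigma$, so we may assume $\sigma^2=u\eta$. Let $\phi\in H(R)$ represent $\Lambda$. The operator $K=E(\phi\otimes\phi)$ is of trace class, with eigenfunctions $e^{\mathrm i\omega\cdot x}$ and eigenvalues $M(\omega)\lambda_\omega$.

Let $Z$ consist of a Poisson number, with mean $u$, of independent copies of $\phi$. Put $A_Z=I+\sigma^{-2}\sum_{\phi\in Z}\phi\otimes\phi$. Expanding into principal minors gives the Fredholm series

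$$E\det A_Z=\sum_{p\ge0}\frac{(u/\sigma^2)^p}{p!}\,E\det\big(\langle\phi_i,\phi_j\rangle_R\big)_{i,j\le p}=\det(I+uK/\sigma^2). \tag{7}$$

Apply (7) to the vectors $(I+\zeta\otimes\zeta)^{-1/2}\phi$ to get

$$E\det(A_Z+\zeta\otimes\zeta)=\det(I+uK/\sigma^2+\zeta\otimes\zeta).$$

Now weight the law of $Z$ by $\det A_Z$, normalize, and write $\tilde E$ for the new expectation. Since $\det(A+\zeta\otimes\zeta)=(1+\langle A^{-1}\zeta,\zeta\rangle_R)\det A$, we obtain

$$\tilde EA_Z^{-1}=(I+K/\eta)^{-1}.$$

The terms of the power series of $e^uE\det A_Z$ in $u$ are proportional to the new probabilities of $\#Z=0,1,\dots$. Logarithmic differentiation of (7), with $\sigma$ fixed, therefore gives

$$\tilde E\,\#Z=u+\operatorname{tr}\big(K(\eta+K)^{-1}\big).$$

Each stencil is evaluated from $P$ fresh observations, with noise variance at most $\sigma^2$. By (4), the expected squared error is at most $\sum|\omega^k|^2\lambda_\omega\eta/(\eta+M(\omega)\lambda_\omega)$. By Markov's inequality, for some $Z$ both $\#Z$ and the squared error are at most three times their expectations. ∎

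## 3. THE DESIGN PROBLEM AT A POINT

The hypothesis $H(R)=W$, as sets, holds for tensor products of the univariate kernels admitted in [9, Theorem 1]. Order the variables so that $k_1\ge\dots\ge k_d$, and put

$$\rho=r+1/2,\qquad \beta_i=\rho-k_i,\qquad \beta(j)=\sum_i\beta_ij_i,\qquad |j|=\sum_i|j_i|,\qquad j''=(j_{\nu+1},\dots,j_d).$$

Note that $\beta_1/\rho=1-\theta$. In this section, constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $R$ and $k$.

**THEOREM 1.** *Suppose that $H(R)=W$ and $1\le\kappa\le r$. There are constants $N_0,\gamma_1,\gamma_2>0$ such that*

$$\gamma_1\,\Phi\,q^{-\delta_1}\le e_t(n,N,\sigma)\le\gamma_2\,\Phi\,q^{-\delta_2}$$

*for all $\sigma>0$, $t\in[0,1]^d$, and $N_0\le N\le n$. Here*

(i) *$\delta_1=\delta_2=0$ if the derivative is pure;*

(ii) *$\delta_1=\exp(-\gamma_2N)$ and $\delta_2=\exp(-\gamma_1N)$ if it is mixed and $\nu=1$;*

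(iii) *$\delta_1=\gamma_1N^{-1/(\nu-1)}$ and $\delta_2=\gamma_2N^{-1/(\nu-1)}$ if $\nu\ge2$.*

*Proof.* If $q$ is bounded away from zero, the zero method and (5) with a polynomial $h$ prove the claim. So let $q$ be small, and put $Q=q^{-1}L^{-(\nu-1)/2}\ge q^{-1/2}$. We twice use the following consequence of Schur's test for vectors indexed by $\mathbb N_0^d$:

$$|\langle v_j,v_{j'}\rangle|\lesssim\alpha_j\alpha_{j'}2^{-|j-j'|/2}\ \text{ for all } j,j'\quad\Longrightarrow\quad\Big\|\sum_{j\in A}v_j\Big\|^2\lesssim\sum_{j\in A}\alpha_j^2\ \text{ for all }A. \tag{8}$$

*Lower bounds.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one near zero and vanishes outside $[-1,1]$. For $j\in[0,\infty)^d$ let

$$h_j(x)=\prod_{i=1}^d\frac{(x_i-t_i)^{k_i}}{k_i!}\,\chi\big(2^{j_i}(x_i-t_i)\big).$$

Then $h_j^{(k)}(t)=1$. All derivatives of $h_j$ of order at most $r+1$ in each variable are $O(2^{\beta(j)+|j|/2})$, and they vanish unless $|x_i-t_i|\le2^{-j_i}$ for all $i$. Hence $\|h_j\|_R\lesssim2^{\beta(j)}$, and (8) applies in $W$ with $\alpha_j=2^{\beta(j)}$.

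In case (i) take $j=(\rho^{-1}\log_2(1/q),0,\dots,0)$. Then $\|h_j\|_R\lesssim q^{\theta-1}$ and $\|h_j\|_\infty\le q^\theta$, and (5) gives the bound.

In case (ii) we have $k_2\ge1$. Put $B=1+\kappa(1+\beta_2)/\beta_1$ and $\delta=B^{-N-1}/\rho$. For $a=0,\dots,N$ define

$$z_a=\frac1\rho-\frac{\delta(1+\beta_2B^a)}{\beta_1}\ge0,\qquad j^{(a)}=\log_2(1/q)\cdot(z_a,\delta B^a,0,\dots,0).$$

Then $\|h_{j^{(a)}}\|_R\lesssim q^{\theta+\delta-1}$. Suppose that $h_{j^{(a)}}$ and $h_{j^{(b)}}$, where $a<b$, are both nonzero at $x$. Then both are bounded there by

$$|x_1-t_1|^\kappa\,|x_2-t_2|\le q^{\kappa z_a+\delta B^{a+1}}\le q^{\theta+\delta},$$

because $\kappa z_a\ge\theta-\delta B^a(B-1)$. So at each site at most one of our $N+1$ functions exceeds $q^{\theta+\delta}$ in modulus. One of them is therefore bounded by $q^{\theta+\delta}$ at all sites, and (5) gives the lower bound $\gtrsim q^{1-\theta-\delta}$.

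In case (iii) put $\delta=(2(\nu-1)!\,N)^{-1/(\nu-1)}$. Let $J$ be the least integer with $2^{(\rho+\kappa\delta/2)J}\ge Q$, so that $J\asymp L$. The set

$$A_0=\{j\in\mathbb N_0^d:\ j''=0,\ |j|=J\}$$

has at least $J^{\nu-1}/(\nu-1)!$ elements.

Consider a site $x$. If $x_i=t_i$ for some $i\le\nu$, all $h_j$ vanish at $x$. Otherwise let $\ell_i=\lfloor-\log_2|x_i-t_i|\rfloor$ for $i\le\nu$, and $u(x)=\sum\ell_i-J$. If $j\in A_0$ and $h_j(x)\ne0$, then $j_i\le\ell_i$ for $i\le\nu$. Thus $u(x)\ge0$, there are at most $(u(x)+1)^{\nu-1}$ such $j$, and each satisfies $|h_j(x)|\le2^{-\kappa(J+u(x))}$.

Let $w=\lfloor\delta J\rfloor$. Delete from $A_0$ all $j$ such that $h_j$ is nonzero at a site with $u(x)<w$. At most $Nw^{\nu-1}\le\#A_0/2$ indices are deleted. The sum $h$ of the remaining $h_j$ satisfies

$$h^{(k)}(t)\asymp L^{\nu-1},\qquad \|h\|_R\lesssim L^{(\nu-1)/2}2^{\beta_1J},$$

$$\max_i|h(t_i)|\le\sup_{u\ge w}(u+1)^{\nu-1}2^{-\kappa(J+u)}\lesssim2^{-\kappa J(1+\delta/2)}\le qL^{(\nu-1)/2}2^{\beta_1J}.$$

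By (5), the error is

$$\gtrsim L^{(\nu-1)/2}2^{-\beta_1J}\gtrsim L^{(\nu-1)/2}Q^{-\beta_1/(\rho+\kappa\delta/2)}\ge\Phi\,Q^{\gamma\delta}$$

for some constant $\gamma>0$. This proves the lower bounds.

*Upper bounds.* We may take $R$ to be the product kernel that belongs to the univariate norm $(\sum_{a\le r}h^{(a)}(0)^2+\|h^{(r+1)}\|_2^2)^{1/2}$. By fixing $x_i=t_i$ whenever $k_i=0$, we may assume that all $k_i$ are positive.

In the $i$th variable, interpolate at $r+1$ equidistant points of an interval of length $2^{-l}$ that lies in $[0,1]$ and contains $t_i$. Let $U_l$ be the $k_i$th derivative of the interpolating polynomial at $t_i$. Its weights have $\ell_1$-norm $O(2^{lk_i})$. Put $\Delta_l=U_l-U_{l-1}$, with $U_{-1}=0$.

For $l\ge1$, the functional $\Delta_l$ annihilates polynomials of degree $r$. For every $l\ge0$ its Peano kernel is $O(2^{-l\beta_i+l/2})$ and vanishes for $|x-t_i|>2^{1-l}$. Hence (8) applies to the functionals $\Delta_j=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}$ with $\alpha_j=2^{-\beta(j)}$. Their sum over all $j$ is $h\mapsto h^{(k)}(t)$.

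Let $J=\lceil\rho^{-1}\log_2Q\rceil\asymp L$. We use a formula $F=\sum_{j\in\Gamma}\Delta_j$, where $\Gamma$ contains all $j$ with $|j|\le J$. Since $\beta(j)\ge\beta_1|j|+|j''|$, its squared error for exact data is

$$\lesssim\sum_{|j|>J}2^{-2\beta(j)}\lesssim2^{-2\beta_1J}J^{\nu-1}\asymp\Phi^2. \tag{9}$$

If $d=1$, take $F=U_J$. Otherwise we build $\Gamma$ from few boxes. Fix an integer $1\le w\le J$, and put $G=2\kappa d$. Partition the lattice $\mathbb N_0^{d-1}$ of the coordinates $j_2,\dots,j_d$ into cubes as follows. The region $\|j''\|_\infty<2Gw$ is cut into cubes of side $w$. For $p\ge1$, the region $2^pGw\le\|j''\|_\infty<2^{p+1}Gw$ is cut into cubes of side $2^pw$. If $\nu=d$, only the first region occurs.

A cube $C$ with lowest corner $a$ then has side $\ell\le w+|a''|/G$. Let $\Gamma$ be the union of the boxes $\{0,\dots,J-|a|\}\times C$ over all cubes with $|a|\le J$. It contains all $j$ with $|j|\le J$.

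The sum of the $\Delta_j$ over one box telescopes to

$$U_{J-|a|}\otimes\bigotimes_{i\ge2}\big(U_{a_i+\ell-1}-U_{a_i-1}\big).$$

This uses at most $(2r+2)^d$ sites. Its weights have $\ell_1$-norm

$$\lesssim2^{\kappa J-|a''|+\kappa d\ell}\le2^{\kappa(J+dw)-|a''|/2}.$$

Summing over $a$, we see that the weights $c$ of $F$ satisfy

$$q\|c\|_1\lesssim q\,J^{\nu-1}2^{\kappa(J+dw)}\asymp\Phi\,2^{\kappa dw}. \tag{10}$$

Cubes of side $2^pw$ are used only if $2^pw\le J$, and their number is $O((J/(2^pw))^{\nu-1})$. So $F$ has $O((J/w)^{\nu-1})$ sites if $\nu\ge2$, and $O(1+\log(J/w))$ sites if $\nu=1$.

Take $w=\lceil\delta J\rceil$, with $\delta$ a large multiple of $N^{-1/(\nu-1)}$ in case (iii), and $\delta=e^{-\gamma N}$ with small $\gamma$ in case (ii). If $N_0$ is large enough, then $\delta\le1$ and $F$ has at most $N/2$ sites.

Finally, replace the value at a site with weight $c_x$ by the mean of $\lceil n|c_x|/(2\|c\|_1)\rceil$ observations. This uses at most $n$ observations, and the noise adds a variance of at most $2q^2\|c\|_1^2$. By (9) and (10), the error is $\lesssim\Phi$ in case (i) and $\lesssim\Phi q^{-O(\delta)}$ otherwise. In case (ii), the constant in $O(\delta)$ is absorbed by enlarging $N_0$ and decreasing $\gamma_1$. ∎

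*Remark 1.* The factor $q^{-\delta}$ is bounded exactly when $\delta\log(1/q)$ is bounded. This gives the table in the introduction. For example, let $d=r=2$ and fix $\sigma$. The derivatives $\partial_1^2f(t)$ and $\partial_1^2\partial_2f(t)$ both have minimal errors of order $n^{-1/10}$. The first needs a bounded number of sites, and the second needs of order $\log\log n$. For $\partial_1^2\partial_2^2f(t)$ the minimal error is of order $n^{-1/10}(\log n)^{3/5}$, and of order $\log n$ sites are needed.

## 4. THE DESIGN PROBLEM IN $L_2$-NORM

We first admit all kernels (2). In the next theorem and its proof, constants depend only on $k$.

**THEOREM 2.** *Let $k\ne0$. There are $C\in\mathbb N$ and $\gamma>0$ with the following properties.*

(i) *For all kernels (2), all $n$, and all $\sigma$, we have $e(n,\sigma)\ge\Psi(n,\sigma)/\sqrt3$.*

(ii) *If the derivative is pure, then for all kernels (2), all $n$, and all $\sigma$,*

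$$e(Cn,\sigma)\le C\,\Psi(n,\sigma).$$

(iii) *Let the derivative be mixed, and let $n\le m\le n^2$. For all kernels (2) and all $\sigma$,*

$$e(Cm,\sigma)\le C\,\frac n{\sqrt m}\,\Psi(n,\sigma). \tag{11}$$

*On the other hand, there is a kernel (2), depending on $n$ and $m$, such that*

$$e(m,1)\ge\gamma\,\frac n{\sqrt{m\log(2m/n)}}\,\Psi(n,1)>0. \tag{12}$$

*Proof.* We begin with the lower bounds. A method takes its values in a space of dimension at most $n$, and the covariance operator of $f^{(k)}$ has eigenvalues $|\omega^k|^2\lambda_\omega$. Hence $e(n,\sigma)\ge a_n$. Taking $h(x)=e^{\mathrm i\omega\cdot x}$ in (6) gives

$$e(n,\sigma)^2\ge\sum_\omega\frac{|\omega^k|^2}{1/\lambda_\omega+n/\sigma^2}\ge\frac12\sum_\omega|\omega^k|^2\min(\lambda_\omega,\sigma^2/n).$$

These two estimates imply (i).

*The kernel in (12).* Let $k_1,k_2\ge1$. We may assume $n\ge4$, since the remaining finitely many pairs $(n,m)$ follow from (i). Put $J=\lfloor n/2\rfloor$, $F_l=m^{7k_1l}$ for $0\le l\le J$, and

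$$p_l=F_l/m^3,\qquad \xi_l=2\pi\,\big(m^{7k_2(J-l)},F_l,1,\dots,1\big),\qquad l=1,\dots,J.$$

The number $B=|\xi_l^k|$ does not depend on $l$. Set $\lambda_{\pm\xi_l}=1$. Set $\lambda_{\pm\omega}=m^2/(2p_l+1)$ whenever $\omega$ arises from $\xi_l$ by replacing the second coordinate by $2\pi j$ with $|j|\le p_l$. All other $\lambda_\omega$ are zero.

The frequencies just listed are distinct. Those of the second kind contribute at most $2Jm^2\cdot B^2m^{-6}\le B^2$ to $\sum|\omega^k|^2\lambda_\omega$. Therefore

$$0<\Psi(n,1)^2\le3B^2. \tag{13}$$

We will show that an observation helps to recover the coefficient at $\xi_l$ only if it has a close neighbor at the corresponding scale, and that a design cannot provide many neighbors at many scales.

*A tree of clusters.* Take any design $t_1,\dots,t_m$, and let $y_i\in\mathbb R/\mathbb Z$ be the second coordinate of $t_i$. For $0\le l\le J$, join $i$ and $i'$ if $y_i$ and $y_{i'}$ have distance at most $1/(m^2F_l)$. Call the connected components the classes of level $l$. These partitions are nested, and a class of level $l$ has diameter at most $1/(mF_l)$.

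In each class of level $l-1$ select one largest subclass of level $l$ and call it *heavy*. The other subclasses are *light*. Let $u_l$ be the number of indices in light classes of level $l$.

Put $K=8m/n$. Call a level $l\ge1$ *regular* if all its light classes have fewer than $K$ elements. The classes with at least $K$ elements form a forest. Its leaves are disjoint sets, so there are at most $m/K=n/8$ of them. Every nonregular level produces a branching vertex of this forest. Hence at least $J-n/8\ge n/4$ levels are regular.

A light class has at most half as many elements as its parent. So each index belongs at most $1+\log_2K$ times to a light class with fewer than $K$ elements, and

$$\sum_{l\text{ regular}}u_l\le m(1+\log_2K). \tag{14}$$

*Test functions.* Fix $l$, and write $p=p_l$ and $F=F_l$. The normalized Dirichlet kernel $\varphi(y)=(2p+1)^{-1}\sum_{|j|\le p}e^{2\pi\mathrm ijy}$ satisfies, for $|y|\le1/2$,

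$$|\varphi(y)|\le\min\big(1,1/(4p|y|)\big),\qquad |1-\varphi(y)|\le2\pi p|y|.$$

For each class $V$ of level $l-1$, let $y_V$ be one of the points $y_i$ of its heavy subclass. Define

$$P(y)=\sum_Ve^{2\pi\mathrm iFy_V}\varphi(y-y_V),\qquad h(x)=e^{\mathrm i\xi_l\cdot x}\big(1-e^{-2\pi\mathrm iFx_2}P(x_2)\big).$$

Then $\hat h(\xi_l)=1$. The Fourier coefficients of $P$ are bounded by $m/(2p+1)$, so $\|h\|_R^2\le2$.

For $i\in V$, the classes other than $V$ contribute at most

$$m\cdot\frac{m^2F_{l-1}}{4p}=\frac{m^6F_{l-1}}{4F_l}\le\frac1{4m}$$

to $|P(y_i)|$. Thus $|h(t_i)|\le3$ for every $i$. If $i$ lies in the heavy subclass of $V$, then $y_i$ is within $1/(mF)$ of $y_V$, and

$$|h(t_i)|\le\frac{2\pi}m+\frac{2\pi}m+\frac1{4m}\le\frac{13}m .$$

For $\sigma=1$ we get $\|h\|_T^2\le9u_l+171$. By (6), (14), and the Cauchy–Schwarz inequality, the squared error is at least

$$\sum_{l\text{ regular}}\frac{B^2}{9u_l+171}\ge\frac{B^2(n/4)^2}{9m(1+\log_2K)+171n}\gtrsim\frac{B^2n^2}{m\log(2m/n)}.$$

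Together with (13), this proves (12).

*Upper bounds.* Write $\Psi=\Psi(n,\sigma)$. If $\Psi=0$, then $f^{(k)}=0$. Otherwise put $\tau=\Psi^2/\sigma^2$. Let $I$ attain the minimum in (3) and contain only frequencies with $|\omega^k|^2\lambda_\omega>0$.

For $\xi\in I$ and $k_i>0$ put $v_i=c/|\xi_i|$, where $c^{2|k|}=|\xi^k|^2/\tau$. Then $\prod v_i^{2k_i}=1/\tau$. Consider the product of the $k_i$th differences in these variables, with independent steps that are uniformly distributed on $[0,v_i]$. Normalize the weights in $\ell_2$. This random stencil has $\prod(k_i+1)$ points, and its function $M$ is

$$M_\xi(\omega)\asymp\prod_{k_i>0}\min(1,v_i|\omega_i|)^{2k_i}.$$

In particular, $M_\xi(\omega)\lesssim|\omega^k|^2/\tau$ for all $\omega$, and $M_\xi(\xi)\asymp\min(1,|\xi^k|^2/\tau)$.

Now choose $\xi$ uniformly from $I$. If the derivative is pure, the stencil does not depend on $\xi$. The resulting function $M$ therefore satisfies

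$$M(\omega)\lesssim|\omega^k|^2/\tau\quad\text{for all }\omega,\qquad M(\omega)\gtrsim\epsilon\min(1,|\omega^k|^2/\tau)\quad\text{for }\omega\in I,$$

with $\epsilon=1$ in the pure case and $\epsilon=1/n$ in the mixed case.

Apply Proposition 1 with $u=m\ge n$ and $\eta=\sigma^2/m$. Since $\tau\eta=\Psi^2/m$, we have

$$\sum_\omega\min(1,M(\omega)\lambda_\omega/\eta)\lesssim n+a_n^2/(\tau\eta)\le2m.$$

So $O(m)$ observations are used. In the error bound of Proposition 1, the frequencies contribute as follows.

- Those outside $I$ contribute at most $a_n^2$ together.
- Each $\omega\in I$ with $|\omega^k|^2\le\tau$ contributes $\lesssim\tau\eta/\epsilon=\Psi^2/(m\epsilon)$.
- Each other $\omega\in I$ contributes $\lesssim\max(1,n/(m\epsilon))\,|\omega^k|^2\min(\lambda_\omega,\sigma^2/n)$.

Altogether, $e(Cm,\sigma)^2\lesssim\max(1,n/(m\epsilon))\Psi^2$. This gives (ii), with $m=n$, and (11). ∎

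*Remark 2.* The equidistant points of [9] cannot give (ii), and neither can any design with a prescribed separation. Let $d=1$ and $k\ge1$, and fix $m$, $\sigma$, and $\delta>0$. Put $\lambda_{\pm2\pi F}=1$ and $\lambda_{2\pi j}=m^2/(2p+1)$ for $|j|\le p<F$, and let the other $\lambda_\omega$ be zero. For $m$ observations whose sites $y$ are $\delta$-separated on the circle, take

$$h(x)=e^{2\pi\mathrm iFx}-\sum_ye^{2\pi\mathrm iFy}\varphi(x-y).$$

Then $\|h\|_R^2\le2$ and $|h(t_i)|\le m/(4p\delta)$. If $p$ is large, the error is at least $(2\pi F)^k/\sqrt3$. But $\Psi(2,\sigma)\le2\sigma(2\pi F)^k$ if $F$ is large in terms of $p$, $m$, and $\sigma$. So for small $\sigma$, a bounded number of clustered observations is far better than $m$ separated ones.

The spectrum behind (12) is lacunary. For the space $W$ the two regimes of [9, Theorem 2] persist, for mixed derivatives as well.

**THEOREM 3.** *Suppose that $H(R)=W$ and $0\le\kappa\le r$. For all $n\ge2$ and $\sigma>0$,*

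$$e(n,\sigma)\asymp n^{-(r-\kappa+1/2)}(\log n)^{(\nu-1)(r-\kappa+1)}+q^{1-(\kappa+1/2)/(r+1)}L^{(\nu-1)/2},$$

*with constants that depend only on $R$ and $k$.*

*Proof.* Denote the right side by $\Xi(n,\sigma)$, and use the notation of Section 3. For $X\ge1$, the number of $j\in\mathbb N^\nu$ with $X\le j_1\cdots j_\nu<2X$ is of order $X(1+\log X)^{\nu-1}$.

The kernel (2) with

$$\lambda_\omega=\prod_i(1+|\omega_i|)^{-2r-2} \tag{15}$$

has its Hilbert space contained in $W$. The proof of Theorem 2(i), which also covers $k=0$, therefore gives a lower bound. Keep only the frequencies $2\pi(j_1,\dots,j_\nu,1,\dots,1)$ with $X\le j_1\cdots j_\nu<2X$. For these, $\lambda_\omega\asymp X^{-2r-2}$ and $|\omega^k|\asymp X^\kappa$. Choose $X\asymp n/(\log n)^{\nu-1}$ so that there are at least $2n$ of them. Then $a_n$ is bounded below by a multiple of the first term of $\Xi$. The choice $X=q^{-1/(r+1)}$ in the last sum of (3) gives the second term.

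For the upper bound, first let $\nu=d$. Higher order reflection and a cutoff in each variable extend $W$ boundedly into the corresponding space of $2$-periodic functions. Each value of the extension is a combination of boundedly many original values with bounded weights. After rescaling, it thus suffices to treat (15).

Use Proposition 1 with single function values, so that $M=1$, and with

$$u=cn,\qquad \eta=X^{-2r-2},\qquad X=c\min\big(n/(\log n)^{d-1},\,q^{-1/(r+1)}\big),$$

where $c$ is a small constant. If $X<1$, the zero method suffices. Otherwise $\eta\ge\sigma^2/u$, and dyadic summation gives

$$\sum_\omega\min(1,\lambda_\omega/\eta)\lesssim X(1+\log X)^{d-1}\lesssim cn,$$

$$\sum_\omega|\omega^k|^2\min(\lambda_\omega,\eta)\lesssim X^{-2\beta_1}(1+\log X)^{d-1}.$$

This proves the claim for $\nu=d$.

Now let $k_d<\kappa$, and assume the claim for the first $d-1$ variables. We may take $R$ to be a product kernel. In the last variable, let $V_l$ be the piecewise $k_d$th derivative of the piecewise polynomial interpolant of degree $r$ on $2^l$ equal subintervals. Put $V_{-1}=0$. The operator $V_l-V_{l-1}$ uses $O(2^l)$ values. Its root mean square $L_2$-norm is $O(2^{-l\beta_d})$ on the univariate process and $O(\sigma2^{lk_d})$ on the noise.

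Let $S^{(l)}$ be a method in $d-1$ variables with error $\lesssim\Xi(n_l,\sigma_l)$, where

$$n_l=\lfloor cn2^{-l}(l+1)^{-2}\rfloor,\qquad \sigma_l=2^{l\rho}\sigma.$$

Take $S^{(l)}=0$ if $n_l<2$. In either case, its error at noise level $\sigma_l$ is $\lesssim(l+1)^\gamma2^{l\beta_1}\Xi(n,\sigma)$ for some constant $\gamma$.

For small $c$, the method $\sum_lS^{(l)}\otimes(V_l-V_{l-1})$ uses at most $n$ observations. Both the bias and the noise term of a tensor product factorize, and $\sigma2^{lk_d}=2^{-l\beta_d}\sigma_l$. By the triangle inequality, the error is

$$\lesssim\sum_{l\ge0}(l+1)^\gamma2^{-l(\beta_d-\beta_1)}\,\Xi(n,\sigma).$$

The series converges, since $\beta_d\ge\beta_1+1$. ∎

*Remark 3.* If $f$ and the noise are jointly Gaussian, the conditional covariance of $f$ given the data depends only on the points that were observed, even if they are chosen sequentially. The lower bounds in Theorems 1–3 then hold for all measurable adaptive methods that never exceed the stated numbers of observations and sites; cf. [7] and [9, Remark 7].

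*Remark 4.* Two gaps remain. The constants in the exponents $\delta_1$ and $\delta_2$ of Theorem 1 do not match. The bounds (11) and (12) agree in order for $m\asymp n$, but for larger $m$ they differ by a factor $\sqrt{\log(2m/n)}$. So the number of observations that guarantees an error $O(\Psi(n,\sigma))$ for a mixed derivative and all kernels (2) is determined only to lie between the orders $n^2/\log n$ and $n^2$.

## REFERENCES

1. V. F. Babenko, N. P. Korneichuk, and S. A. Pichugov, Kolmogorov-type inequalities for mixed derivatives of functions of many variables, *Ukrainian Math. J.* **56** (2004).
2. O. Davydov and R. Schaback, Minimal numerical differentiation formulas, *Numer. Math.* **140** (2018), 555–592.
3. M. Dereziński, F. Liang, and M. W. Mahoney, Bayesian experimental design using regularized determinantal point processes, arXiv:1906.04133.
4. M. Dolbeault, D. Krieg, and M. Ullrich, A sharp upper bound for sampling numbers in $L_2$, *Appl. Comput. Harmon. Anal.* **63** (2023), 113–134.
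5. S. N. Kudryavtsev, An upper estimate of the best accuracy of recovering derivatives from values of functions of mixed smoothness from Besov classes (in Russian), arXiv:1401.3087.
6. Y. Lin, Tensor product space ANOVA models, *Ann. Statist.* **28** (2000), 734–755.
7. L. Plaskota, "Noisy Information and Computational Complexity," Cambridge Univ. Press, Cambridge, 1996.
8. A. Poinas and R. Bardenet, On proportional volume sampling for experimental design in general spaces, *Statist. Comput.* **33** (2023).
9. K. Ritter, Almost optimal differentiation using noisy data, *J. Approx. Theory* **86** (1996), 293–309.
10. D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, *J. Comput. System Sci.* **26** (1983), 362–391.
11. S. A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions, *Soviet Math. Dokl.* **4** (1963), 240–243.
12. H. Woźniakowski, Average case complexity of linear multivariate problems, *Bull. Amer. Math. Soc.* **29** (1993), 70–76.
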